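# Shift Profiles of Soft-DTW: From quadratic growth to linear decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janati, Cuturi and Gramfort proved that soft-DTW grows at least quadratically when a signal is shifted in time, provided the temperature vanishes with the length of the signal. We determine what remains of this law at a fixed temperature. For every cost and temperature, the quadratic survives as an upper bound on curvature. Growth does not survive. With the squared Euclidean cost, soft-DTW can decrease by a constant with each additional sample of shift, in both directions and over a constant fraction of the signal. This linear rate is optimal. For patterns that are short relative to the length $T$, we then characterize all limiting responses to shifts, from scale $\sqrt T$ up to any scale $o(T)$. Above $\sqrt T$, every even function that vanishes at zero and respects a sharp curvature bound occurs. Debiasing does not change these limits, and the results extend to Spatio-Temporal Alignments.

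## 1 Introduction

A dissimilarity that is meant to detect latencies should increase when one of two identical signals is delayed. We study this response for soft dynamic time warping, and ask which shapes it can take.

**Time shifts.** Dynamic time warping (Sakoe and Chiba, 1978) assigns zero cost to moving a pattern along a constant background. Its smoothed version, soft-DTW (Cuturi and Blondel, 2017), sums over all alignments at a temperature $\beta$. Janati et al. (2020) showed that a shift by $k$ then costs at least a constant times $\beta k^2/T$. This motivates their Spatio-Temporal Alignment (STA) loss. Their theorem requires $\beta=O(\mu/T)$, where $\mu$ is the smallest positive cost, and they report that this condition appears too restrictive in experiments. Janati et al. (2022) give a lower bound at every temperature, for signals with a single spike.

**Debiasing.** Blondel et al. (2021) subtract the self-alignment terms from soft-DTW. They conjectured that the resulting divergence is non-negative for the squared Euclidean cost. Cho and Jang (2026) refuted this with two increasing signals of length ten, whose divergence is about $-3.5\cdot10^{-4}$. Their theorem does not concern shifted copies, but the existence of such a pair is an ingredient of our construction.

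**Our contributions.** There are three.

1. For all signals, costs and temperatures, soft-DTW is semiconcave in the shift. The quadratic rate of Janati et al. is therefore the best possible (Theorem 1).
2. At every fixed temperature, soft-DTW can decrease at the optimal rate $\beta|k|$, on signals that take a fixed finite set of values (Theorem 2).
3. We identify exactly the limiting responses for patterns of length $o(T)$, at scale $\sqrt T$ and at every larger scale $o(T)$ (Theorem 3).

**Structure.** Section 2 collects the background. Section 3 proves the constraints that every signal obeys, and Section 4 constructs signals that attain them. Section 5 treats STA. The longer proofs are in the appendix.

**Notation.** Time series are written as words, and $|y|$ is the length of $y$. A cost $\delta$ is finite, symmetric, non-negative and zero on the diagonal. The letter $0$ is a resting value, and $0^n$ is its $n$-fold repetition. We set $c=1+\sqrt2$. The constant $C$ may change from line to line.

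## 2 Background on soft-DTW and Delannoy numbers

### 2.1 Soft-DTW

An alignment of $x$ (rows) with $y$ (columns) is a path from $(1,1)$ to $(|x|,|y|)$ with steps $\rightarrow,\downarrow,\searrow$. Its weight is the product of $e^{-\delta(x_i,y_j)/\beta}$ over its cells. Let $Z(x,y)$ be the total weight. Then $\mathrm{dtw}_\beta(x,y)=-\beta\log Z(x,y)$.

**Definition 1 (Shift profile).** For a non-empty pattern $w$ and $|k|<n$, let
$$x=0^nw0^n,\qquad x_{+k}=0^{n+k}w0^{n-k},\qquad T=2n+|w|,$$
and write $Z_{j,k}=Z(x_{+j},x_{+k})$. The shift profile and its debiased version are
$$\Phi(k)=\frac{\mathrm{dtw}_\beta(x,x_{+k})-\mathrm{dtw}_\beta(x,x)}{\beta}=-\log\frac{Z_{0,k}}{Z_{0,0}},\qquad \bar\Phi(k)=-\log\frac{Z_{0,k}}{\sqrt{Z_{0,0}Z_{k,k}}}.$$

If $w$ begins and ends with non-zero letters, the low-temperature theorem of Janati et al. (2020) gives $\Phi(k)\ge 0.43\,k(k-1)/n$ for $k\ge1$.

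We measure the affinity of two words by
$$\mathrm{gain}(u,v)=\log\frac{Z(u,v)^2}{Z(u,u)Z(v,v)}.$$

**Proposition 1 (Cho and Jang, 2026, Theorem 1, rescaled).** *For $\delta(a,b)=(a-b)^2$ and $\beta=1$, there are two real words of equal length with positive gain.*

Their proof is an exact computer calculation. Appendix B gives a proof by hand with a different pair.

### 2.2 Delannoy numbers

Let $D_{a,b}$ be the number of alignments of an $a\times b$ grid, with $D_{a,b}=0$ for $b\le0$. By Pemantle and Wilson (2002, Example 3.2), there is $C_0>0$ such that, uniformly for $a,b=n+o(n)$,
$$D_{a,b}=(C_0+o(1))\,n^{-1/2}e^{\Lambda(a,b)},\qquad \Lambda(a,b)=a\operatorname{arsinh}\tfrac ba+b\operatorname{arsinh}\tfrac ab. \tag{1}$$
The function $\Lambda$ is homogeneous of degree one, with gradient $(\operatorname{arsinh}\frac ba,\operatorname{arsinh}\frac ab)$. Its Hessian at $(n,n)$ is the form $(j,k)\mapsto-(j-k)^2/(\sqrt2n)$. In particular,
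$$D_{a,b}=(C_0+o(1))\,n^{-1/2}c^{a+b}\exp\Big(-(1+o(1))\frac{(a-b)^2}{2\sqrt2\,n}\Big). \tag{2}$$

## 3 Soft-DTW has bounded curvature in the shift

In this section the cost and the temperature are arbitrary.

**Aligning with the background.** A shift only changes the lengths of two constant stretches. We therefore study
$$f_y(b)=Z(y,0^b),\qquad R_y(b)=b\,f_y(b+1)/f_y(b)\qquad(b\ge1).$$

**Lemma 1 (Bounded increments).** *Let $y$ begin with $0$.*

*(a) We have $b\le R_y(b)\le b+2|y|$ and $|R_y(b+1)-R_y(b)|\le1$.*

*(b) For $b\ge2$, appending a letter to $y$ does not decrease $R_y(b)$. If $y$ begins with $0^n$ and $n\ge3$, it increases $R_y(n)$ by at least $1/3$.*

*Proof.* We drop the index $y$. Let $i=|y|$ and $\kappa_l=e^{-\delta(y_l,0)/\beta}\le1$. A path is described by its number $N_l$ of horizontal steps in each row and by indicators $e_1,\dots,e_{i-1}$ of diagonal steps between rows. These variables sum to $b-1$, so
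$$\sum_{b\ge1}f(b)z^{b-1}=(1+z)^{i-1}\prod_{l=1}^i\frac{\kappa_l}{1-\kappa_lz}. \tag{3}$$
Thus $f$ is log-concave, as a convolution of log-concave sequences. It is non-decreasing because $\kappa_1=1$, which gives $R(b)\ge b$. Differentiating (3) yields
$$R(b)=\mathbb E_b\Big[\sum_{l<i}(1-e_l)+\sum_{l\le i}\kappa_l(N_l+1)\Big]\le b+2i,$$
where paths are drawn in proportion to their weight.

The mean of each variable is non-decreasing in $b$, as in Efron (1965). This is clear if $i=1$. Otherwise, the law of the variable at $j$ is proportional to $\pi_jr_{b-1-j}$, where $r$ is positive and log-concave on $\{0,1,\dots\}$. The likelihood ratio $r_{b-j}/r_{b-1-j}$ is then non-decreasing in $j$.

When $b$ increases by one, the increments of these means sum to one. They enter $R$ with coefficients in $[-1,1]$. This proves (a).

Appending a letter multiplies (3) by $\kappa(1+z)/(1-\kappa z)$. The factor $1+z$ replaces $f$ by $\tilde f(b)=f(b)+f(b-1)$, and
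$$b\tilde f(b+1)=(R(b)+1)f(b)+R(b-1)f(b-1).$$
By (a), this increases $R(b)$ by at least
$$\frac{f(b)-f(b-1)}{f(b)+f(b-1)}\ge0.$$
The remaining factor cannot decrease $R(b)$, since $\tilde f(b+1-j)/\tilde f(b-j)$ is non-decreasing in $j$.

If $y$ begins with $0^n$, the monotonicity just proved gives $f(n)/f(n-1)\ge D_{n,n}/D_{n,n-1}\ge2$. The increase at $b=n$ is then at least $1/3$. ∎

**Theorem 1 (Curvature bound).** *For every pattern and $|k|\le n-2$,*
$$\Phi(k+1)-2\Phi(k)+\Phi(k-1)\le\frac4{n-|k|-1}.$$
*Moreover, for $1\le k\le n/2$,*
$$\frac{\Phi(k)+\Phi(-k)}2\le\frac{4k^2}n,\qquad|\Phi(\pm k)|\le k\log\Big(1+\frac{4T}n\Big).$$

*Proof.* A path matches the left padding of $x_{+k}$ with a prefix $y$ of $x$. It matches the right padding with a suffix, whose reversal we call $y'$. Hence
$$Z_{0,k}=\sum_{y,y'}M_{y,y'}\,\Pi_{y,y'}(k),\qquad\Pi_{y,y'}(k)=f_y(n+k)f_{y'}(n-k), \tag{4}$$
where the weight $M_{y,y'}\ge0$ of the middle part does not depend on $k$. Lemma 1(a) gives
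$$\frac{f(b+1)f(b-1)}{f(b)^2}=\frac{b-1}b\,\frac{R(b)}{R(b-1)}\ge\frac{b-1}{b+1}\ge e^{-2/(b-1)}.$$
Every term of (4) therefore satisfies
$$\Pi(k+1)\Pi(k-1)\ge e^{-4/(n-|k|-1)}\,\Pi(k)^2. \tag{5}$$
By Cauchy–Schwarz, so does their sum. This is the first claim. Summing it over $|j|<k$ with weights $k-|j|$ gives the second. The last follows from $1\le f(b+1)/f(b)\le1+2T/b$. ∎

**Short patterns.** When the pattern is short, the profile is a fixed parabola minus a log-Laplace transform.

**Proposition 2.** *Let $|w_n|=o(n)$ and $K_n=o(n)$. The cost and temperature may depend on $n$. There are $\eta_n\to0$ and bounded random variables $\zeta_n$ with the following property. Put $L_n(s)=\log\mathbb E\cosh(s\zeta_n)$ and $\mathrm{err}=\eta_n(1+k^2/n)$. Then, for large $n$ and $|k|\le K_n$,*
$$-L_n((1+\eta_n)k)-\mathrm{err}\ \le\ \Phi(k)-\frac{k^2}{\sqrt2\,n}\ \le\ -L_n((1-\eta_n)k)+\mathrm{err}, \tag{6}$$
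$$|\bar\Phi(k)-\Phi(k)|\le\eta_nL_n(k/2)+\mathrm{err}. \tag{7}$$

*Sketch of proof.* We condition on where the path leaves the first padding and enters the second, and expand (1). Transposition of paths makes the linear term symmetric. Appendix A.1 has the full proof.

## 4 Soft-DTW can reward time shifts

We now take $\delta(a,b)=(a-b)^2$ on $\mathbb R$. Rescaling signals by $\sqrt\beta$ reduces every proof to $\beta=1$.

Our patterns consist of short words separated by a distant value. Such separators are familiar from hardness reductions for DTW (Abboud et al., 2015; Bringmann and Künnemann, 2015). Here they let us prescribe how well a pattern aligns with itself at each lag.

**Lemma 2 (Tunable gains).** *There are $p\ge1$, a palindrome $u\in\mathbb R^p$ and a bounded family of palindromes $v_g\in\mathbb R^p$, $g\in[-1,1]$, such that $\mathrm{gain}(u,v_g)=g$.*

*Proof.* Take $u^\circ,v^\circ$ from Proposition 1. Form $u$ from $2r$ copies of $u^\circ$, reversing every second copy and putting a letter $M$ between consecutive copies. Form $v$ from $v^\circ$ in the same way. Both are palindromes.

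As $M\to\infty$, the only surviving paths pass diagonally through the cells that match the $j$-th $M$ with the $j$-th $M$. Hence $\mathrm{gain}(u,v)\to2r\,\mathrm{gain}(u^\circ,v^\circ)$, and we can make the gain exceed $1$. On the other hand, $\mathrm{gain}(u,u+t\mathbf 1)<-1$ for large $t$. Apply the intermediate value theorem on the segment from $v$ to $u+t\mathbf 1$. ∎

**The construction.** Let $q=p+1$. Choose integers $m\ge0$ and $J\ge1$, and a target function
$$V(d)=A|d|+\sum_{\alpha=1}^mg_\alpha\min(|d|,r_\alpha),$$
with $0\le A\le q+1$, $|g_\alpha|\le1$ and integers $1\le r_\alpha\le J$. Constants depend only on $m$ and on the family of Lemma 2. For a large height $H$, set
$$\Gamma=p^2H^2+\sum_{t=1}^p(H+u_t)^2=pqH^2+O(H),\qquad\Theta=2\Gamma+\log Z(u,u)-q\log2.$$
The number $\Theta$ will be the price of one unit of lag at the two ends of the pattern. To refund it, add $m'=\lceil\Theta+A\rceil$ further indices $\alpha$, each with $r_\alpha=J$ and $g_\alpha=(\Theta+A)/m'$.

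Form a list of words $z_1,\dots,z_N$ as follows. For each $\alpha\le m+m'$, it contains a *run* of $r_\alpha$ copies of $v_{g_\alpha}$. The runs are separated, preceded and followed by exactly $2J$ copies of $u$. Thus $H^2J\le N\le CH^2J$. The pattern is
$$w=\#\,(z_1+H\mathbf 1)\,\#\,(z_2+H\mathbf 1)\,\#\cdots\#\,(z_N+H\mathbf 1)\,\#,\qquad\#=-pH.$$
We call $\#$ a *separator* and $z_j+H\mathbf 1$ the $j$-th *payload*.

**Lags.** Number the letters of $w$ from $0$ to $qN$. The separator at position $qj$ has level $j$, and the letters of the $j$-th payload have level $j-\frac12$.

The *square* consists of the cells where both series are inside $w$. The *offset* of such a cell is the level of its row minus the level of its column. A cell is *bad* if its offset is not an integer, that is, if it matches a separator with a payload letter.

For a path that meets the square, let $B$ be its number of bad cells. Its *lag* $d$ is its first offset of largest modulus, rounded toward zero. Offsets move by at most $\frac12$ per step, so their range has length at most $B$. Consequently,
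$$\text{all offsets of the path lie within }2B\text{ of }d. \tag{8}$$

Let $Y_d$ be the sum of $e^B\times$ weight over the paths of lag $d$ between $x$ and $x_{+k}$. For $i\ge0$, define
$$E_i(a,b)=2^{-i/2}\sum_j\binom ijD_{a,b-j},\qquad E_{-i}(a,b)=E_i(b,a).$$
Since $D$ is non-decreasing in each argument, $E_{i+1}/E_i\in[2^{-1/2},2^{1/2}]$ for all $i\in\mathbb Z$.

**Proposition 3 (Prescribed lags).** *Let $H$ exceed a suitable constant, $\log n\le N$ and $|k|\le\min(N,n/2)$. Put $\varepsilon_*=CNe^{-H^2/2}$, $W=\prod_jZ(z_j,z_j)$ and*
$$I_d=We^{V(d)}E_{qd}(n,n+k)\,E_{-qd}(n,n-k),\qquad I=\sum_{|d|\le J}I_d.$$

*(a) For $|d|\le J$, the paths of lag $d$ have total weight at least $I_d$, and $Y_d\le e^{\varepsilon_*}I_d$.*

*(b) We have $\sum_{|d|>J}Y_d\le Ce^{\varepsilon_*-H^2}I$.*

*(c) The paths that miss the square have total weight at most $e^{-H^2N}I$.*

*In particular, $0\le\log(Z_{0,k}/I)\le C\varepsilon_*$.*

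*Sketch of proof.* Paths without bad cells keep a constant offset and produce $I_d$. Changing the offset inside the square costs about $q^2H^2$ per unit and saves only about $pqH^2$ at the boundary. A count of defects concludes. Appendix A.2 has the full proof.

**Linear decay.** We first reverse the inequality of Janati et al.

**Theorem 2.** *There is $c_0>0$ with the following property. For every $\beta>0$ there is a finite set $\mathcal X\subset\mathbb R$ such that, for all large $n$, some pattern over $\mathcal X$ with $|w|\le n$ has an even profile satisfying*
$$\Phi(k+1)-\Phi(k)\le-c_0\qquad(0\le k\le c_0n).$$
*Hence $\mathrm{dtw}_\beta(x,x_{+k})\le\mathrm{dtw}_\beta(x,x)-c_0\beta|k|$ for all $|k|\le c_0n$.*

By Theorem 1, every pattern with $|w|\le n$ satisfies $\Phi(k)\ge-|k|\log13$ for $|k|\le n/2$. The linear rate is therefore optimal.

*Proof.* Take $m=0$ and $A=q+1$. Then $w$ is a palindrome, so $\Phi$ is even. Fix $H$ so large that $\varepsilon_*\le J/16$ for every $J$. This fixes the alphabet. Take $J=\lfloor an\rfloor$, with $a>0$ small enough that $|w|\le n$.

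Draw an alignment of $x$ with itself in proportion to its weight. Each unit increase of $|d|$ up to $J$ multiplies $I_d$ by at least $e^{q+1}2^{-q}\ge e$. Proposition 3 shows that the path meets the square with probability $1-o(1)$, and that
$$\mathbb P(|d|\le J/2)\le(J+1)e^{J/16-J/2},\qquad\mathbb P(B\ge J/8)\le Ce^{J/16-J/8}.$$
By (8), with probability $1-o(1)$ all offsets have the same sign and modulus at least $J/4$.

Suppose they are positive. In (4) we then have $|y|\ge n+J/4$ and $|y'|\le n$. Put $R^\circ=R_{0^n}(n)\in[n,3n]$. For large $n$, Lemma 1 gives
$$\frac{\Pi(1)}{\Pi(0)}=\frac{n-1}n\,\frac{R_y(n)}{R_{y'}(n-1)}\ge\frac{n-1}n\,\frac{R^\circ+J/12}{R^\circ+1}\ge X:=1+\frac a{40}.$$
If the offsets are negative, the same bound holds for $\Pi(-1)/\Pi(0)$. By (5), the product of the two ratios is at least $e^{-4/(n-1)}$. Therefore
$$e^{-\Phi(1)}=\mathbb E\,\frac{\Pi(1)+\Pi(-1)}{2\Pi(0)}\ge(1-o(1))\frac{X+X^{-1}}2.$$
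So $\Phi(1)\le-c_1$ for a constant $c_1>0$. Theorem 1 now gives
$$\Phi(k+1)-\Phi(k)\le-c_1+\frac{4k}{n-k-1},$$
which proves the claim for small $c_0$. ∎

**All limit profiles.** Fix a scale $h=h_n$ and put $\lambda=h^2/n$. Call $F:\mathbb R\to\mathbb R$ a *limit profile* if there are patterns with $|w_n|=o(n)$ such that
$$\Phi(\lfloor sh\rfloor)/\lambda\longrightarrow F(s)\qquad\text{for every }s\in\mathbb R.$$

**Theorem 3.** *For the squared Euclidean cost and any fixed $\beta>0$, the limit profiles are exactly the functions*
$$F(s)=\frac{s^2}{\sqrt2}-G(s),$$
*where $G$ ranges over the following class.*

*(i) If $h=\sqrt n$: the functions $G(s)=\log\mathbb E\cosh(s\xi)$, where $\xi$ is a real random variable with all exponential moments finite.*

*(ii) If $h/\sqrt n\to\infty$ and $h/n\to0$: the even convex functions with $G(0)=0$.*

*These conditions are necessary for every cost and every sequence of temperatures. Whenever $\Phi$ has the limit profile $F$, so does $\bar\Phi$.*

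*Proof of necessity.* Apply Proposition 2 with $K_n=\sqrt{nh}$. The functions $G_n(s)=L_n(sh)/\lambda$ are even and convex, and vanish at $0$. The upper bound in (6) shows that $G_n(s/2)$ is bounded for each $s$. A subsequence therefore converges locally uniformly to an even convex $G$ with $G(0)=0$. Then (6) gives $F(s)=s^2/\sqrt2-G(s)$, and (7) gives the claim about $\bar\Phi$.

In case (i), $\mathbb E\cosh(s\sqrt n\,\zeta_n)$ is bounded for every $s$. Tightness and uniform integrability provide the variable $\xi$. ∎

Sufficiency is proved in Appendix A.3, by a suitable choice of $V$ in Proposition 3.

**Examples.** A Gaussian $\xi$ gives $F(s)=as^2$ for any $a\le1/\sqrt2$. This includes $a=0$, where soft-DTW is asymptotically blind to shifts, and every negative $a$. In case (ii), every even $C^2$ function with $F(0)=0$ and $F''\le\sqrt2$ occurs, such as the periodic response $1-\cos s$. The cusp $-|s|$ also occurs.

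## 5 Spatio-Temporal Alignments

STA is soft-DTW with the unbalanced Sinkhorn divergence $S$ as its cost. Let $\mathbf M$ be the ground metric and $\varepsilon,\gamma>0$ the transport parameters. We use three facts from Janati et al. (2020, Section 4 and appendix).

- For positive histograms $\mathbf a,\mathbf b$, the optimal plan $P_{\mathbf a,\mathbf b}$ is the unique positive solution of $P_{ij}^{\varepsilon/\gamma}(P\mathbf 1)_i(P^\top\mathbf 1)_j=\mathbf a_i\mathbf b_je^{-\mathbf M_{ij}/\gamma}$.
- We have $S(\mathbf a,\mathbf b)=(\varepsilon+2\gamma)\big(\frac12\|P_{\mathbf a,\mathbf a}\|_1+\frac12\|P_{\mathbf b,\mathbf b}\|_1-\|P_{\mathbf a,\mathbf b}\|_1\big)$.
- If $e^{-\mathbf M/\varepsilon}$ is positive semi-definite, then $S\ge0$.

**Corollary 1.** *Suppose $e^{-\mathbf M/\varepsilon}$ is positive semi-definite. Then Theorems 1–3 hold for STA, with positive histograms as letters. In Theorem 3, the resting histogram may depend on $n$.*

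*Proof.* Section 3 applies because $S$ is a cost. For the constructions, fix a positive histogram $\mathbf a$ and let $\nu=1/(2+\varepsilon/\gamma)$. The first fact gives $P_{s\mathbf a,t\mathbf a}=(st)^\nu P_{\mathbf a,\mathbf a}$ for $s,t>0$. The second then gives
$$S(s\mathbf a,t\mathbf a)=\tfrac12(\varepsilon+2\gamma)\|P_{\mathbf a,\mathbf a}\|_1\,(s^\nu-t^\nu)^2.$$
After a translation, every finite subset of $\mathbb R$ embeds in this ray with its squared Euclidean costs preserved. ∎

## 6 Conclusion

At a fixed temperature, the quadratic law of soft-DTW limits how fast the response to a shift can bend upward, but it does not determine the sign of that response. For short patterns and shifts between $\sqrt T$ and $T$, evenness and this curvature bound are the only constraints.

Our examples are worst cases. We have not optimized $c_0$, and the amplitudes in Theorem 3 grow like $\sqrt{\log(n/h)}$. We leave open the classification when both the pattern and the shift have length of order $T$.

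## A Proofs

### A.1 Proof of Proposition 2

Let $|j|,|k|\le K_n$, where we may take $K_n$ to be an integer. Put $\ell=|w_n|+K_n+\log n$ and $r=n^{3/4}\ell^{1/4}$. Then $\ell=o(r^2/n)$, $K_n=o(r)$ and $r=o(n)$.

**Truncation.** Following the diagonal of $w$ gives
$$Z_{j,k}\ge D_{n-K_n,n-K_n}^2\ge c^{2T}e^{-C\ell}.$$
Give the steps $\rightarrow,\downarrow,\searrow$ probabilities $c^{-1},c^{-1},c^{-2}$, which sum to one. Each alignment then has probability $c^{-2(T-1)}$, and the row index minus the column index is a martingale.

By the maximal Azuma–Hoeffding inequality, at most $2c^{2T}e^{-r^2/(16T)}$ alignments reach distance $r/2$ from the diagonal. Weights are at most one, so these alignments contribute $o(Z_{j,k})$.

Cut each path at its last cell in the first all-zero rectangle and at its first cell in the final one. We obtain
$$Z_{j,k}=(1+o(1))\sum M(a,b,a',b')\,D_{a+j,b+k}\,D_{a'-j,b'-k}.$$
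The sum is over $a,b,a',b'\in[n-r,n]$ with $\max(a,b)=\max(a',b')=n$. The middle weight $M\ge0$ does not depend on $j,k$. By transposition, $M(a,b,a',b')=M(b,a,b',a')$.

**Expansion.** Normalize the terms with $j=k=0$ to a probability law. Put
$$t=\log(a/b),\qquad t'=\log(a'/b'),\qquad\zeta_n=(t-t')/\sqrt2,\qquad\psi(t)=\operatorname{arsinh}e^t.$$
The variable $\zeta_n$ is symmetric. By (1) and Taylor's formula,
$$\log\frac{Z_{j,k}}{Z_{0,0}}=\log\mathbb E\,e^{j[\psi(-t)-\psi(-t')]+k[\psi(t)-\psi(t')]}-\frac{(j-k)^2}{\sqrt2\,n}+o\Big(1+\frac{j^2+k^2}n\Big).$$
We have $\psi'(0)=1/\sqrt2$ and $t,t'=o(1)$. The two brackets therefore equal $-\zeta_n$ and $\zeta_n$, up to errors at most $\eta|\zeta_n|$ with a deterministic $\eta\to0$.

For $j=0$, symmetry places the expectation between the two values $\mathbb E[e^{\mp\eta|k\zeta_n|}\cosh(k\zeta_n)]$. For $z\ge0$ and $\eta\le\frac12$, writing $\cosh z=\frac12e^z(1+e^{-2z})$ shows that
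$$e^{\eta z}\cosh z\le(1+\eta)\cosh((1+\eta)z),\qquad\cosh((1-\eta)z)\le(1+\eta)e^{-\eta z}\cosh z.$$
This gives (6).

For $j=k$, Jensen's inequality bounds the modulus of the log-expectation by
$$\log\mathbb Ee^{2\eta|k\zeta_n|}\le4\eta\big(\log2+L_n(k/2)\big).$$
This gives (7), after enlarging $\eta_n$. ∎

### A.2 Proof of Proposition 3

Write $\kappa=e^{-H^2/2}$. Every cell that matches a letter of $w$ with $0$ has weight at most $\kappa$. Let $P(i)$ and $P'(i)$ be the sums of squares of the first and last $i$ letters of $w$.

**Step 1: entering and leaving the square.** Index the entry cell $(i,0)$ by $i$, and the entry cell $(0,i)$ by $-i$. Since $D$ is non-decreasing, (3) gives, for $i\ge0$,
$$1\le\frac{Z(0^aw_0\cdots w_{i-1},0^b)}{2^{i/2}E_i(a,b)\,e^{-P(i)}}\le(1-\kappa)^{-i}.$$
This accounts for paths that enter by a diagonal step. Entering by another step appends one letter, which multiplies the weight by at most $4\kappa$. So the portion of the path before entry $i\in\mathbb Z$ has total weight
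$$2^{|i|/2}E_i(n,n+k)\,e^{-P(|i|)}, \tag{9}$$
up to a factor in $[1,e^{CN\kappa}]$.

Index the exit cell $(qN,qN-i')$ by $i'$, and $(qN-i',qN)$ by $-i'$. Up to a factor in the same range, the portion after exit $i'$ has total weight
$$2^{|i'|/2}E_{-i'}(n,n-k)\,e^{-P'(|i'|)}. \tag{10}$$

**Step 2: paths without bad cells.** Call *block* $(i,j)$ the set of cells matching payload $i$ with payload $j$. Call *junction* a cell matching two separators.

A path with $B=0$ and lag $d$ has entry and exit indices $qd$. It crosses every block $(j+d,j)$ from junction to junction, so its inner part has total weight $\prod_jZ(z_{j+d},z_j)$. With $a_j=\log Z(z_j,z_j)\in[0,C]$, we have
$$\log Z(z_i,z_j)=\tfrac12\big(a_i+a_j+\mathrm{gain}(z_i,z_j)\big). \tag{11}$$
For $|d|\le2J$, exactly $2\min(|d|,r_\alpha)$ of these blocks pair run $\alpha$ with $u$, and none pairs two different runs. Also $P(q|d|)=P'(q|d|)=\Gamma|d|$. The product of (9), (10) and the inner weight is therefore
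$$I_d=WE_{qd}(n,n+k)E_{-qd}(n,n-k)\exp\Big(-\Theta|d|+\sum_{\alpha\le m+m'}g_\alpha\min(|d|,r_\alpha)\Big).$$
For $|d|\le J$, this agrees with the statement and proves the lower bound in (a). For $J<|d|\le2J$, we take it as the definition of $I_d$. For $|d|>2J$, we set $I_d=e^{-H^2|d|}I_0$.

Between $J$ and $2J$, each unit increase of $|d|$ multiplies $I_d$ by at most $2^qe^{-\Theta}\le e^{-H^2}$. Hence
$$\sum_{|d|>J}I_d\le Ce^{-H^2}I. \tag{12}$$

**Step 3: skeletons.** Now let $B\ge1$. A visited block is *complete* if the path enters it from a junction and leaves it to a junction. Every other visited block is immediately preceded or followed by a bad cell. There are thus at most $2B$ incomplete blocks.

The *skeleton* is the inner part of the path, with each crossing of a complete block replaced by one long move between junctions. Each remaining unit step touches a bad cell or an incomplete block, so there are at most $CB$ of them.

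The bad cells split the skeleton into $B+1$ possibly empty stretches. In each stretch, the long moves are consecutive and start at its first junction. In the last stretch, they continue to the boundary of the square. A skeleton is therefore determined by:

- its entry cell, with at most $CB$ choices given $d$, by (8);
- its sequence of unit steps;
- the numbers of long moves in the first $B$ stretches, whose sum is at most $N$.

For given $d$ and $B$, there are consequently at most $C^B\binom{N+B}B$ skeletons.

**Step 4: costs of order $H^2$.** Fix a skeleton with entry and exit indices $i,i'$. Put $d_1=\lfloor|i|/q\rfloor$ and $d_2=\lfloor|i'|/q\rfloor$, both at most $|d|$.

Before the offset first reaches its largest modulus, that modulus takes each value $d_1+\frac12,\dots,|d|-\frac12$. Afterwards it takes each value $|d|-\frac12,\dots,d_2+\frac12$. Thus
$$B\ge(|d|-d_1)+(|d|-d_2).$$
A bad cell costs at least $q^2H^2-CH$. One separator and one payload contribute $pqH^2+O(H)$ to $P$ or $P'$. Since $q^2-pq=q$,
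$$P(|i|)+P'(|i'|)+\text{cost of bad cells}\ \ge\ P(q|d|)+P'(q|d|)+B(qH^2-CH). \tag{13}$$
By (8), replacing $i$ and $i'$ by $qd$ in the other factors of (9) and (10) changes them by a factor at most $e^{CB}$.

**Step 5: complete blocks.** Summing over the inner paths with this skeleton gives a factor $\prod Z(z_i,z_j)$ over its complete blocks. All remaining good cells have weight at most one. The complete blocks increase strictly in both coordinates.

*Suppose $|d|\le2J$.* The set of their row indices differs in at most $CB$ elements from the corresponding set in Step 2. Indeed, the entry and exit offsets obey (8), and a visited payload row without a complete block contains a bad cell or an incomplete block. The same holds for columns. The terms $a_i+a_j$ in (11) thus change by at most $CB$ in total.

Every complete block has $|i-j|\le|d|\le2J$, so none pairs two different runs. Let $n_\alpha$ count those that pair run $\alpha$ with $u$. We claim that
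$$2\min(|d|,r_\alpha)-CB\le n_\alpha\le2\min(|d|,r_\alpha). \tag{14}$$

Clearly $n_\alpha\le2r_\alpha$. Each counted block has its two indices on opposite sides of an endpoint of the run. By monotonicity, the blocks that straddle a given endpoint all do so in the same direction, so there are at most $|d|$ of them. This proves the upper bound.

For the lower bound, suppose $d\ge0$, the other case being symmetric. Consider the first $\min((d-2B)_+,r_\alpha)$ rows of the run, and as many of its last columns. By (8), a complete block in one of them has its other index outside the run. All but $CB$ of these rows and columns contain a complete block. This proves (14).

Use the upper bound in (14) when $g_\alpha\ge0$, and the lower bound for the at most $m$ negative gains. The product over complete blocks is then at most $e^{CB}$ times the inner weight of Step 2. The constant does not depend on $m'$, and hence not on $H$. With (13), the paths with this skeleton have total weight at most
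$$e^{CN\kappa}\,I_d\,e^{-B(qH^2-CH)}. \tag{15}$$

*Suppose $|d|>2J$, now allowing $B=0$.* The terms $a_i+a_j$ in (11) contribute at most $\log W$. At most $2mJ$ complete blocks involve the first $m$ runs, and their gains are bounded. The other $m'$ runs consist of the same word, so they have zero gain with each other. Their pairings with $u$ contribute at most $(\Theta+A)J$.

The gains in (11) thus contribute at most $|d|(pqH^2+CH)$ in total. On the other hand,
$$P(q|d|)+P'(q|d|)\ge|d|(2pqH^2-CH).$$
The other factors of (9) and (10) exceed their values at lag $0$ by a factor at most $e^{C(|d|+B)}$. Since $pq\ge2$, (15) holds again, with $I_d=e^{-H^2|d|}I_0$.

**Step 6: summation.** Since $q\ge2$, Steps 2, 3 and 5 give, for large $H$ and every $d$,
$$Y_d\le e^{CN\kappa}I_d\sum_{B\ge0}\binom{N+B}Be^{-BH^2}=e^{CN\kappa}I_d\,(1-e^{-H^2})^{-N-1}\le e^{\varepsilon_*}I_d.$$
With (12), this proves (a) and (b).

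A path that misses the square matches every letter of both copies of $w$ with $0$. Such paths have total weight at most $c^{2T}e^{-2N(pqH^2-CH)}$. The assumptions on $k$ and $n$ give
$$I_0\ge D_{n-|k|,n-|k|}^2\ge c^{2T}e^{-CN}.$$
This proves (c). ∎

### A.3 Proof of sufficiency in Theorem 3

Let $\mathcal G$ be the set of functions $G$ for which $s^2/\sqrt2-G(s)$ is a limit profile with locally uniform convergence. A diagonal argument, which preserves $|w_n|=o(n)$, shows that $\mathcal G$ is closed under locally uniform limits.

**Step 1: boundary factors.** Let $\rho=1/(1+c)$. Suppose $a,b=n+O(h)$ and $0\le i=O(h)$. Since $1+1/c=\sqrt2$, formula (2) gives
$$E_i(a,b)=C_0n^{-1/2}c^{a+b}e^{o(\lambda)}\,\mathbb E\exp\Big(-\frac{(a-b+K)^2}{2\sqrt2\,n}\Big),\qquad K\sim\mathrm{Bin}(i,\rho).$$
For fixed $\eta>0$, Hoeffding's inequality gives $\mathbb P(|K-\rho i|>\eta h)\le2e^{-\eta^2h/C}$. This is negligible, because the exponent above is $O(\lambda)$ and $\lambda=o(h)$. Hence
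$$E_i(a,b)=C_0n^{-1/2}c^{a+b}\exp\Big(-\frac{(a-b+\rho i)^2}{2\sqrt2\,n}+o(\lambda)\Big). \tag{16}$$
Exchanging $a$ and $b$ gives the same formula for negative $i$.

**Step 2: piecewise affine targets.** Let $U$ be even, continuous and piecewise affine on $[-S,S]$, with $U(0)=0$. It can be written
$$U(t)=\sum_{\alpha\le m}\gamma_\alpha\min(|t|,\tau_\alpha),\qquad0<\tau_\alpha\le S.$$
Apply the construction with $A=0$ and
$$J=\Big\lfloor\frac{Sh}{\rho q}\Big\rfloor,\qquad r_\alpha=\Big\lfloor\frac{\tau_\alpha h}{\rho q}\Big\rfloor,\qquad g_\alpha=\frac{\gamma_\alpha\rho qh}n,\qquad H^2=4\log\frac nh.$$
Then $N$ has order $h\log(n/h)$. It follows that $|w|=o(n)$ and
$$\varepsilon_*=O\Big(\lambda\,\frac hn\log\frac nh\Big)=o(\lambda).$$
For large $n$, Proposition 3 applies to $k=\lfloor sh\rfloor$, uniformly for bounded $s$.

Put $t_d=\rho qd/h$, so that $V(d)=\lambda U(t_d)+o(\lambda)$. By (16),
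$$Z_{0,k}=\Omega_n\,e^{o(\lambda)}\,\frac1J\sum_{|d|\le J}\exp\Big(\lambda\Big[U(t_d)-\frac{(s-t_d)^2}{\sqrt2}\Big]\Big),$$
where $\Omega_n$ does not depend on $k$.

Set $Q(t)=U(t)-t^2/\sqrt2$. Riemann sums in case (i), and Laplace's principle in case (ii), show that $\mathcal G$ contains, respectively,
$$\log\frac{\int_{-S}^Se^{\sqrt2st+Q(t)}\,dt}{\int_{-S}^Se^{Q(t)}\,dt}\qquad\text{and}\qquad\max_{|t|\le S}\big(\sqrt2st+Q(t)\big)-\max_{|t|\le S}Q(t). \tag{17}$$
These expressions are unchanged when a constant is added to $Q$. By uniform approximation, they belong to $\mathcal G$ for every even continuous $Q$.

**Step 3: density.** In case (i), (17) covers every $\xi$ with a positive, even, continuous density on a compact symmetric interval. Weak approximation on a fixed interval gives every bounded symmetric $\xi$. Symmetrization and truncation give every $\xi$ with all exponential moments finite.

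In case (ii), let $G$ be even and convex with $G(0)=0$. Fix $S'>0$ and put
$$Q(t)=\min_{|s|\le S'}\big(G(s)-\sqrt2st\big).$$
This function is even and continuous, and its maximum is $Q(0)=0$. Choose $S$ so that $\sqrt2S$ bounds all subgradients of $G$ on $[-S',S']$. The second expression in (17) then equals $G$ on $[-S',S']$. Letting $S'\to\infty$ gives $G\in\mathcal G$. ∎

## B A proof of Proposition 1 by hand

Let $v=(\epsilon,-\epsilon,\dots,\epsilon,-\epsilon)$ have even length $\ell$, and set
$$x=0^nv0^{3n},\qquad y=0^{3n}v0^n.$$
Reversal and negation give $Z(x,x)=Z(y,y)$. We show that $Z(x,y)>Z(x,x)$ when we choose $\ell$ large, then $\epsilon$ small, then $n$ large.

**Random stretching.** Let $\chi(a,b)=1/(1+e^{(a-b)^2})$. A stretching of a word repeats each letter at least once. Cuturi et al. (2007, proof of Theorem 1) show that $Z(x,y)$ is the sum of $\prod_t\chi(X_t,Y_t)$ over all choices of repetition counts that give stretchings $X,Y$ of equal length.

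Put $\theta(a)=\sqrt2\chi(a,0)<1$ and $\tilde\chi(a,b)=\chi(a,b)/(\theta(a)\theta(b))$, so that $\tilde\chi(a,0)=1$. Independently, repeat each letter $a$ exactly $r\ge1$ times with probability $(1-\theta(a))\theta(a)^{r-1}$. Then
$$Z(x,y)=\Omega\;\mathbb E\Big[\mathbf 1_{|X|=|Y|}\prod_t\tilde\chi(X_t,Y_t)\Big]. \tag{18}$$
The constant $\Omega>0$ and the probability $\mathbb P(|X|=|Y|)$ are the same for $(x,x)$ and $(x,y)$, because $y$ permutes the letters of $x$.

**Interaction of two bursts.** Let $\sigma_1,\dots,\sigma_\tau$ be the signs of a stretched copy of $v$, extended by zero. Let $(\sigma',\tau')$ be an independent copy, and put
$$Q_j=\prod_t\tilde\chi(\epsilon\sigma_t,\epsilon\sigma'_{t+j})-1.$$
Since $2\chi(a,b)=1-\tanh((a-b)^2/2)$, for $s,s'\in\{0,\pm1\}$ we have
$$\tilde\chi(\epsilon s,\epsilon s')=1+\alpha ss'+\alpha'|ss'|,\qquad\alpha=\epsilon^2+O(\epsilon^4),\qquad\alpha'=-\epsilon^4/4+O(\epsilon^6).$$
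At most $\tau+\tau'$ of the $Q_j$ are non-zero, and $\tau$ has exponential tails uniformly in $\epsilon$. For small $\epsilon$ we therefore have $\sum_j\mathbb E|Q_j|<\infty$, and we may expand under the expectation. Using $\mathbb E\sum_t\sigma_t=0$, we get
$$\sum_j\mathbb EQ_j=\epsilon^4(\mathbb E\tau)^2\Big(\sum_{r\ge1}\gamma_r^2-\frac14\Big)+O_\ell(\epsilon^6),\qquad\gamma_r=\frac{\mathbb E\sum_t\sigma_t\sigma_{t+r}}{\mathbb E\tau}.$$

Write $\theta=\theta(\epsilon)\in[\frac12,2^{-1/2}]$. By memorylessness, $\gamma_r=\mathbb E[(-1)^K(1-K/\ell)_+]$ with $K\sim\mathrm{Bin}(r,1-\theta)$. For $|z|\le1$, put $\omega=-(1-\theta)z/(1-\theta z)$. Then $|\omega|\le1$, and $1-\omega$ is bounded away from zero. Uniformly in $z$ and $\theta$,
$$\sum_{r\ge0}\gamma_rz^r=\frac1{1-\theta z}\Big(\frac1{1-\omega}-\frac{\omega(1-\omega^\ell)}{\ell(1-\omega)^2}\Big)=\frac1{1-(2\theta-1)z}+O(1/\ell).$$
Since $0\le2\theta-1\le\sqrt2-1$, Parseval's identity gives, for large $\ell$,
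$$\sum_{r\ge1}\gamma_r^2\le\frac{\sqrt2-1}2+O(1/\ell)\le0.21.$$
We can thus fix $\ell$ and $\epsilon$ with $\sum_j\mathbb EQ_j<0$.

**Moving the bursts apart.** Let $p_{a,b}(j)$ be the probability that the lengths of independent stretchings of $0^a$ and $0^b$ differ by $j$. By (18),
$$\frac{Z(x,x)-Z(x,y)}\Omega=\sum_j\mathbb E\Big[Q_j\big(p_{n,n}(j)\,p_{3n,3n}(\tau'-\tau-j)-p_{n,3n}(j)\,p_{3n,n}(\tau'-\tau-j)\big)\Big].$$
By the local limit theorem, each of the four probabilities is uniformly $O(n^{-1/2})$. At fixed arguments, $\sqrt n\,p_{n,n}$ and $\sqrt n\,p_{3n,3n}$ tend to positive constants that do not depend on the argument. The other two, multiplied by $\sqrt n$, tend to zero.

By dominated convergence, $n$ times the right-hand side tends to a positive multiple of $\sum_j\mathbb EQ_j<0$. Hence $\mathrm{gain}(x,y)>0$ for large $n$. ∎
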